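# An Order Barrier for Fourier Layers on Nearly Touching Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale point cloud neural operator (M-PCNO) represents a layer potential by a truncated Fourier kernel that depends on the boundary normals, together with a correction computed along the boundary. We determine the best accuracy of this representation on unions of uniformly smooth bodies that have a fixed minimal thickness but may be arbitrarily close to one another. Let the kernel have Fourier degree $p$ and polynomial degrees $a,b\ge1$ in the target and source normals. For sufficiently smooth boundaries and densities, the optimal worst-case maximum-norm error for the Laplace double layer, its adjoint and the modified double layer has order $p^{-(a+b)/2}$ when $a+b$ is even, and $(\log p/p)^{(a+b+1)/2}$ when $a+b$ is odd. For the single layer and the Stokeslet, the exponent increases by one. The lower bounds allow arbitrary weights and arbitrary corrections from the target's own body, and in the plane they use only two discs. The M-PCNO kernel has $a=b=1$, so its linear layer cannot improve on the rates $p^{-1}$ and $p^{-2}$, respectively. In contrast, a one-layer nonlinear M-PCNO of constant width and unrestricted weights reaches any prescribed order on sufficiently smooth data, uniformly in the gaps.

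## 1. Introduction

This paper studies the accuracy of neural layers that use one Fourier kernel for a whole family of geometries. Han, Huang, Wang, Zhang and Zhou [1] introduced such a layer for integral operators
$$
(\mathcal Kf)(x)=\int_{\partial\Omega}\kappa(x-y;n_x,n_y)f(y)\,dS_y,\qquad x\in\partial\Omega. \tag{1.1}
$$
Its long-range branch retains the modes $\|\mathbf k\|_\infty\le p$ and is affine in each of the outward normals $n_x,n_y$. Its short-range branch uses values and tangential derivatives at $x$.

Under a local approximability hypothesis, their analysis of the standard kernels gives errors $O(p^{-\gamma})$ in two dimensions and $O(p^{-6\gamma/5})$ in three, for every $\gamma<1$. They test generalization on pairs of curves and report errors close to $p^{-1}$. We ask what the best possible rate is when such a pair is allowed to approach contact.

To see the difficulty, let $x$ lie on one body at distance $h$ from another. Tangential derivatives at $x$ contain no information about the density on the second body. The nearly singular interaction must therefore pass through the Fourier branch.

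Near a flat sheet, the single layer potential behaves like $-|h|/2$ and the double layer like $\operatorname{sgn}(h)/2$. Bernstein's theorem on the approximation of $|h|$ [2] then suggests an error $p^{-1}$ for the first and no convergence for the second. This prediction is too pessimistic, because only the side $h>0$ matters and the normals indicate which side that is. However, a polynomial in the normals can distinguish the sides of a curved sheet only to finite order. We compute this order exactly.

### 1.1. Contributions

All results concern exact surface integrals and worst-case errors in the maximum norm.

1. For five standard kernels in every dimension $d\ge2$, we prove a lower bound in terms of $p$ and the degrees of the kernel in the two normals. The class of geometries has no minimal gap, and the weights are unrestricted.
2. We construct layers that attain this bound, including its logarithmic factor, on uniformly smooth bodies with an interior ball condition. If thin shells are also admitted, no dependence on the normals can beat the prediction from Bernstein's theorem.
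3. We deduce a separation between the linear M-PCNO layer and a nonlinear M-PCNO with one layer and constant width.

### 1.2. Preliminaries and Literature Review

#### 1.2.1. Neural Operator Approaches

The closest work is [1], which proves upper bounds and does not address closing gaps. Harbrecht and Schwab [3] derive expression rates for shape-to-solution maps from shape holomorphy. Choi, Han and Lim [4] obtain matching upper and lower rates for the Neumann–Poincaré operator of a single planar curve. Their modes belong to a boundary parametrization, and their rate improves with the smoothness of the curve. Our modes belong to the ambient space, and our obstruction persists at every finite smoothness.

#### 1.2.2. Classical Regularization and Close Evaluation Methods

For targets on the source surface, moment conditions give high-order regularized kernels [5]. For targets near it, radial smoothing typically leaves a first-order error; see [6] for Stokeslets. High order can be restored by local asymptotics [7], or by kernels whose coefficients depend on the distance from the target to the source surface [8, 9, 10]. Zhou [9] notes that constant coefficients cannot meet the moment conditions of that construction at all distances. These remedies use information about the nearby source surface, which the short-range branch of [1] does not have.

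Evaluating a potential from one side is the idea behind extrapolation along normals [11] and quadrature by expansion [12]. Our upper bound combines this idea with one-sided mollifiers having vanishing moments, as in [13], and with repeated convolutions [14, §1.3]. Its angular weights generalize maximally flat filters [15]. Our lower bound uses the ultrahyperbolic equation for spherical means [16]. To our knowledge, the dependence of the attainable order on the degrees in the normals has not been determined before.

### 1.3. Organization

Section 2 states the sharp rates. Section 3 applies them to the M-PCNO, and Section 4 concludes. The appendices contain the proofs for Section 2.

## 2. Approximation of Singular Kernel Integrals across Narrow Gaps

Fix $d\ge2$ and a box $B=[d_B,\frac12-d_B]^d$ with $0<d_B<\frac14$. Let $G$ be the fundamental solution of $-\Delta$. We consider the five kernels of [1], listed below, taking principal values in (1.1) where necessary. With $\widehat\kappa(\xi)=\int\kappa(z)e^{-\mathrm i\xi\cdot z}dz$ and $\omega=\xi/|\xi|$, each satisfies $\widehat\kappa=|\xi|^{j-2}A(\omega)$ for $\xi\ne0$.

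| Potential | $\kappa(z;n_x,n_y)$ | $j$ | $A(\omega)$ |
|---|---|---|---|
| Single layer | $G$ | 0 | $1$ |
| Stokeslet | $\frac12\big(GI+\frac{zz^T}{\lvert S^{d-1}\rvert\,\lvert z\rvert^d}\big)$ | 0 | $I-\omega\omega^T$ |
| Modified double layer | $-\nabla G$ | 1 | $-\mathrm i\omega$ |
| Double layer | $-n_y\cdot\nabla G$ | 1 | $-\mathrm i\,\omega\cdot n_y$ |
| Adjoint double layer | $n_x\cdot\nabla G$ | 1 | $\mathrm i\,\omega\cdot n_x$ |

A *layer of type $(p,a,b)$* is a map
$$
(\widehat{\mathcal K}f)(x)=\int_{\partial\Omega}T(x-y;n_x,n_y)f(y)\,dS_y+\Lambda\big(x,\Omega,f|_{\Gamma_x}\big), \tag{2.1}
$$
where
$$
T(z;n_x,n_y)=\sum_{\|\mathbf k\|_\infty\le p}T_{\mathbf k}(n_x,n_y)\,e^{2\pi\mathrm i\mathbf k\cdot z}.
$$
Each $T_{\mathbf k}$ is a polynomial of degree at most $a$ in $n_x$ and at most $b$ in $n_y$, and is independent of $\Omega$. The set $\Gamma_x$ is the component of $\partial\Omega$ containing $x$. The correction $\Lambda$ is an arbitrary function of its arguments.

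**Theorem 2.1.** *Let $a,b\ge0$ be integers, $m=a+b$ and $k=\lceil m/2\rceil$. Fix an integer $r\ge\lfloor m/2\rfloor+1$ and constants $\varrho,M>0$. Assume the following.*

**(A1) Kernel.** *$\kappa$ is one of the five kernels above. For the double layer and its adjoint, $a,b\ge1$.*

**(A2) Geometric regularity.** *$\Omega\subset B$ is a finite union of domains $\Omega_i$, called bodies, with connected boundaries and disjoint closures. For each $y\in\partial\Omega_i$, the open ball of radius $\varrho$ centered at $y-\varrho n_y$ lies in $\Omega_i$. Within distance $2\varrho$ of $y$, the surface $\partial\Omega_i$ coincides with the graph, over its tangent plane, of a function $g$ with $\|g\|_{C^{r+1}(\mathbb R^{d-1})}\le M$.*

**(A3) Input regularity.** *$\|f\|_r\le1$, where $\|f\|_r$ is the supremum of the $C^r$ norms of $f$ in these graph coordinates.*

*Let $\operatorname{err}(\widehat{\mathcal K})$ be the supremum of $|\mathcal Kf(x)-\widehat{\mathcal K}f(x)|$ over all such $\Omega$, $f$ and $x\in\partial\Omega$. Put*
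$$
\epsilon_p=\begin{cases}p^{-(k+1-j)},&m\text{ even},\\[2pt] (\log p/p)^{k+1-j},&m\text{ odd}.\end{cases} \tag{2.2}
$$
*There are $c,C>0$, independent of $p$, such that the following hold for all sufficiently large $p$.*

**(P1) Order barrier.** *Suppose that $\varrho$ is small enough and $M$ is large enough, depending only on $d,r,B$. Then every layer of type $(p,a,b)$ satisfies $\operatorname{err}(\widehat{\mathcal K})\ge c\,\epsilon_p$. Pairs of smooth convex bodies suffice for this bound, and pairs of discs suffice when $d=2$.*

**(P2) Matching construction.** *Some layer of type $(p,a,b)$ satisfies $\operatorname{err}(\widehat{\mathcal K})\le C\epsilon_p$. Its correction is a linear tangential differential operator of order at most $\lfloor m/2\rfloor$. The coefficients depend on $\Omega$ only through the jet of $\partial\Omega$ at $x$ of order $\lfloor m/2\rfloor+1$. If $b=0$, one may take $\Lambda=0$ for $j=0$, and $\Lambda=\frac12n_xf(x)$ for the modified double layer.*

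The proof is given in Appendix A.

**Remark 2.2 (Convergence rate).** For the single layer and $m=0,1,2,3,4$, the optimal errors have orders
$$
p^{-1},\qquad(\log p/p)^2,\qquad p^{-2},\qquad(\log p/p)^3,\qquad p^{-3}.
$$
Each odd degree gains one order at the price of a logarithmic factor, and the next even degree removes that factor. The division of the degree between source and target does not affect the rate.

**Remark 2.3 (Role of the assumptions).** Assumption (A2) restricts each body separately and imposes no minimal gap. Its interior balls ensure that, of two nearby sheets with opposite normals, each lies on the exterior side of the other. The following result, proved in Appendix B, shows that the gain depends on this property.

**Proposition 2.4 (Thin shells).** *In the setting of (P1), also admit shells $\Omega=\Omega_1\setminus\overline{\Omega_2}$, where $\overline{\Omega_2}\subset\Omega_1$ and each $\Omega_i$ separately satisfies (A2). Then every map (2.1) has error at least $c\,p^{j-1}$, even if the $T_{\mathbf k}$ are arbitrary functions of the normals.*

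## 3. Consequences for the Multiscale Point Cloud Neural Operator

The one-layer M-PCNO of [1] has the form
$$
g_0=\mathcal P(f,x,n_x),\qquad g_1=g_0+\operatorname{GELU}\big(\mathbb K_{\rm long}g_0+\mathbb K_{\rm short}g_0\big),\qquad u=\mathcal Q(g_1).
$$
Here $\mathcal P$ is affine and $\mathcal Q$ is a pointwise network with one hidden layer, for which we also use GELU. The operator $\mathbb K_{\rm long}$ applies a matrix Fourier kernel to linear combinations of $g$ and $g\otimes n_y$. It then combines the result linearly with its tensor product with $n_x$. The operator $\mathbb K_{\rm short}$ uses $g$, $n_x$ and their tangential gradients at $x$.

### 3.1. Linear Layer

Remove the activation and take $\mathcal Q$ affine. At every width, the result is a layer of type $(p,1,1)$, since all terms independent of $f$ can be included in $\Lambda$. Conversely, a fixed number of channels realizes every kernel of this type. Theorem 2.1 therefore gives the following.

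**Corollary 3.1.** *Under the assumptions of (P1) with $r\ge2$, the linear M-PCNO layer has error at least $c\,p^{-2}$ for the single layer and the Stokeslet. It has error at least $c\,p^{-1}$ for the other three kernels. These rates are attained by its long-range branch together with a correction*
$$
M_0f(x)+M_1:\nabla_{\partial\Omega}f(x),
$$
*where $M_0,M_1$ depend only on $p$, $n_x$ and $\nabla_{\partial\Omega}n_x$.*

This correction has the Taylor form from which [1] derives its short-range branch. We do not claim that the particular SoftSign parametrization used there represents it.

For the three double layer kernels, the exponent $1$ is thus the best one that holds uniformly in the gap. In particular, the three-dimensional exponents $6\gamma/5>1$ of [1] have no gap-uniform counterpart for these kernels.

### 3.2. Nonlinear Layer

A nonlinear projection can form high powers of $n_x$, and this removes the barrier.

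**Theorem 3.2.** *Fix $r\ge1$ and one of the five kernels. For all large $p$, there is a one-layer M-PCNO with modes $\|\mathbf k\|_\infty\le p$ whose error under (A2) and (A3) is at most*
$$
C(\log p/p)^{r+1-j}.
$$
*Its width depends only on $d$ and $r$, and $\mathbb K_{\rm short}=0$. No bound on its weights is asserted.*

*Proof.* Apply (P2) with $(a,b)=(2r-1,0)$ to the first three kernels, and write $T=\sum_{|\gamma|\le a}n_x^\gamma\,T^\gamma(z)$. The adjoint double layer is $-n_x$ dotted with the modified double layer. The double layer is the trace of the modified double layer applied to $fn_y$, and $\|fn_y\|_r\le C$.

In every case, the required accuracy is therefore achieved by a polynomial in $f(x)$, $n_x$ and the vector $V(x)$ of all integrals
$$
\int_{\partial\Omega}T^\gamma(x-y)f(y)\,dS_y,\qquad\int_{\partial\Omega}T^\gamma(x-y)f(y)(n_y)_i\,dS_y.
$$
The degree and the number of variables depend only on $d$ and $r$. For fixed $p$, these variables are uniformly bounded over the admissible inputs.

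Let $g_0=(f,n_x,0)$, and let $\mathbb K_{\rm long}$ write $tV$ into the empty channels. Then $g_1=(f,n_x,\operatorname{GELU}(tV))$, and $2t^{-1}\operatorname{GELU}(tV)\to V$ uniformly as $t\to0$.

It remains to approximate the polynomial by $\mathcal Q$. For a smooth nonpolynomial activation, every polynomial is a locally uniform limit of one-hidden-layer networks whose width depends only on its degree and number of variables [17]. Indeed, it is a linear combination of powers of linear forms, and each power is a limit of finite differences of the activation. ∎

## 4. Conclusion

On smooth bodies of fixed minimal thickness that may nearly touch, the accuracy of a linear Fourier layer is determined by its degree in the normals. No correction from the target's own body can improve it. Higher accuracy is available through higher powers of the normals, supplied either as features or by a nonlinear projection. We have not studied quadrature error, training, or the optimality of the nonlinear rate in Theorem 3.2.

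## Appendix A. Proof of Theorem 2.1

Constants are independent of $p$, of the layer, and of the admissible geometry and density. Auxiliary notation is local to each proof. The two lemmas used below are proved at the end of this appendix.

### Proof of (P1)

Let $\epsilon=\operatorname{err}(\widehat{\mathcal K})$. We may assume $\epsilon\le1$.

**Step 1: Reduction to two discs.** Take two bodies, a point $x\in\partial\Omega_1$, and a density vanishing on $\partial\Omega_1$. The correction is the same for $f$ and $-f$. Hence
$$
\Big|\int_{\partial\Omega_2}(\kappa-T)(x-y;n_x,n_y)f(y)\,dS_y\Big|\le\epsilon\|f\|_r. \tag{A.1}
$$
Complex densities are allowed at the cost of a constant. The trace of the Stokeslet is $(d-1)G$ plus a constant, so that case reduces to the single layer.

Move the origin to the center of $B$, and fix $R_0$ so that $B$ contains the ball of radius $10R_0$. First let $d=2$. Identify vectors with complex numbers, including the values of the modified double layer, and write $-n_x=e^{\mathrm i\alpha}$ and $n_y=e^{\mathrm i\beta}$. Let $\Omega_2$ be the disc of radius $R$ at the origin, and let $\Omega_1$ be the disc of radius $R_0$ centered at $x+R_0e^{\mathrm i\alpha}$. Then
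$$
\Big|\int_{-\pi}^{\pi}(\kappa-T)(x-Re^{\mathrm i\beta};\alpha,\beta)f(\beta)\,d\beta\Big|\le C\epsilon\|f\|_{C^r} \tag{A.2}
$$
for periodic $f$, provided that
$$
R_0\le R\le2R_0,\qquad|x|\le6R_0,\qquad|x+R_0e^{\mathrm i\alpha}|>R+R_0.
$$

For $d\ge3$, use coordinates $(z,w)\in\mathbb R^2\times\mathbb R^{d-2}$. Fix a smooth convex body inside $\{|z|<1,\ |w|<2\}$ that agrees with the cylinder $|z|<1$ for $|w|\le1$. Replace the discs by scaled copies of this body. Take $x$ in the plane $w=0$, and multiply the density by a cutoff $\chi_0(w)$ that equals $1$ near zero and is supported in $|w|<R_0$. For the modified double layer, retain the first two components.

Integration in $w$ turns $T$ into a planar kernel of the same type. It turns $G$ into the planar fundamental solution plus a function $S$ satisfying $\Delta S=-\int G(z,w)\Delta\chi_0(w)\,dw$. The right side is smooth, so $S$ is smooth. On $|z|\le8R_0$, both $S$ and $\nabla S$ are therefore within $O(p^{-k-2})$ of trigonometric polynomials of degree $p$, which we absorb into $T$.

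Thus (A.2) holds with $\epsilon+p^{-k-2}$ in place of $\epsilon$. Since $p^{-k-2}=o(\epsilon_p)$, it suffices to work with (A.2).

**Step 2: A bound on the coefficients.** Expand
$$
T=\sum_{|\mu|\le a,\ |\nu|\le b}T_{\mu\nu}(z)e^{\mathrm i(\mu\alpha+\nu\beta)}.
$$
All sums over $(\mu,\nu)$ below range over this rectangle.

In (A.2), take $R=R_0$ and let $x$ range over a fixed square in $4R_0<|x|<6R_0$. Every $\alpha$ is then allowed. Choose $f=e^{2\pi\mathrm i\mathbf k\cdot y}e^{-\mathrm i\nu\beta}$, where $y=R_0e^{\mathrm i\beta}$ and $\|\mathbf k\|_\infty\le p$. The function $x\mapsto\int Tf\,d\beta$ is a trigonometric polynomial of degree $p$, bounded by $Cp^r$ on the square.

By Remez's inequality [18, §5.1], the maximum of a trigonometric polynomial of degree $p$ is at most $e^{Cp}$ times its maximum on a fixed interval. Apply this in each variable. The $\mathbf k$th coefficient of our polynomial is $2\pi\sum_\mu\widehat T_{\mu\nu}(\mathbf k)e^{\mathrm i\mu\alpha}$, so
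$$
|\widehat T_{\mu\nu}(\mathbf k)|\le e^{Cp}. \tag{A.3}
$$

**Step 3: Averaging and localization.** Put $\ell=1$ for the modified double layer and $\ell=0$ otherwise. Define
$$
\overline T(z;\alpha,\beta)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm i\ell\gamma}\,T(e^{\mathrm i\gamma}z;\alpha+\gamma,\beta+\gamma)\,d\gamma.
$$
The same average leaves $\kappa$ unchanged. Let $\chi$ be smooth, equal to $1$ on $[0,R_0^2/4]$ and zero on $[R_0^2/2,\infty)$. Set
$$
E=\chi(|z|^2)(\kappa-\overline T)=\sum_{\mu,\nu}E_{\mu\nu}(z)e^{\mathrm i(\mu\alpha+\nu\beta)}.
$$
Then
$$
E_{\mu\nu}(e^{\mathrm i\gamma}z)=e^{\mathrm i(\ell-\mu-\nu)\gamma}E_{\mu\nu}(z). \tag{A.4}
$$

The test configurations can be rotated, and the cutoff can be included in the density. Hence (A.2) holds with $E$ in place of $\kappa-T$. We use it for
$$
x=R':=R+h,\qquad0<h\le R_0,\qquad|\alpha|\le\sqrt h.
$$
These values are allowed because $\operatorname{Re}(x+R_0e^{\mathrm i\alpha})\ge R+R_0+h-R_0h/2>R+R_0$.

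**Step 4: Passage to zero curvature.** For $R\ge R_0$, put $t=1/R$ and
$$
U_{\mu\nu}(h,t)=\sqrt{RR'}\int_{-\pi}^{\pi}E_{\mu\nu}(R'-Re^{\mathrm i\beta})\,e^{\mathrm i\nu\beta}\,d\beta.
$$
We claim that, for $h>0$, this function extends smoothly to $t=0$, with
$$
U_{\mu\nu}(h,0)=\int_{\mathbb R}E_{\mu\nu}(h+\mathrm iu)\,du, \tag{A.5}
$$
and that
$$
\Big|\sum_{\mu,\nu}\mu^n\,\partial_t^lU_{\mu\nu}(h,0)\Big|\le C_{n,l}\,\epsilon\,h^{-n/2}\qquad(n,l\ge0). \tag{A.6}
$$

Write $z=R'-Re^{\mathrm i\beta}$ and $u=2\sqrt{RR'}\sin(\beta/2)$. Then $|z|^2=h^2+u^2$, so only $|u|<R_0$ contributes. By (A.4), $E_{\mu\nu}(z)=e_{\mu\nu}(|z|^2)Z$, where $Z$ is a nonnegative power of $z$ or $\bar z$. The even part of $Ze^{\mathrm i\nu\beta}$ in $\beta$ is its real part. We have
$$
1-\cos\beta=\frac{t^2u^2}{2(1+th)},\qquad\operatorname{Re}z=h+\frac{tu^2}{2(1+th)},
$$
$$
(\operatorname{Im}z)^2=\frac{u^2(1+\cos\beta)}{2(1+th)},\qquad\sin\beta=-t\operatorname{Im}z.
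$$
That real part is therefore $(1+th)^{-D}P_{\mu\nu}(h,u,t)$, for a fixed integer $D$ and fixed polynomials $P_{\mu\nu}$. Changing variables gives
$$
U_{\mu\nu}=\int e_{\mu\nu}(h^2+u^2)\,P_{\mu\nu}\,J\,du,\qquad J=(1+th)^{-D}\Big(1-\frac{t^2u^2}{4(1+th)}\Big)^{-1/2}.
$$
The weight $J$ is smooth, positive and even in $u$ on the compact set $0\le h\le R_0$, $|u|\le R_0$, $0\le t\le1/R_0$. This gives the smooth extension. As $t\to0$, we have $\beta\to0$ and $z\to h-\mathrm iu$, which proves (A.5).

Now let $\phi(u)$ be smooth and even. Test with a density equal to $\phi/J$ on the support of the cutoff. This gives
$$
\Big|\sum_{\mu,\nu}e^{\mathrm i\mu\alpha}\int e_{\mu\nu}(h^2+u^2)\,P_{\mu\nu}(h,u,t)\,\phi(u)\,du\Big|\le C\epsilon\|\phi\|_{C^r}
$$
for $1/(2R_0)\le t\le1/R_0$ and $|\alpha|\le\sqrt h$. The sum is a polynomial of bounded degree in $t$, so each of its coefficients obeys the same bound.

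Each coefficient is a trigonometric polynomial of degree at most $a$ in $\alpha$. Write it as $\cos^{2a}(\alpha/2)$ times a polynomial of degree at most $2a$ in $\tan(\alpha/2)$. Rescaling the latter variable by $\sqrt h$ shows that the $n$th derivative in $\alpha$ at zero is $O(\epsilon h^{-n/2}\|\phi\|_{C^r})$. Taking $\phi=\partial_t^iJ(h,\cdot,0)$ and applying Leibniz's rule proves (A.6).

**Step 5: The ultrahyperbolic equation.** Estimate (A.6) controls powers of $\mu$. We next obtain even powers of $\nu$. For $|X|>|Y|$, the function
$$
\Phi(X,Y)=\int_{-\pi}^{\pi}E_{\mu\nu}(X-Ye^{\mathrm i\beta})\,e^{\mathrm i\nu\beta}\,d\beta
$$
satisfies $\Delta_X\Phi=\Delta_Y\Phi$. Its angular frequency in $Y$ is $-\nu$. By (A.4), its angular frequency in $X$ is $\ell-\mu$. In polar coordinates, $U=U_{\mu\nu}$ therefore satisfies
$$
\partial_{R'}^2U-\frac{(\mu-\ell)^2-\frac14}{R'^2}U=\partial_R^2U-\frac{\nu^2-\frac14}{R^2}U.
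$$
Since $\partial_{R'}=\partial_h$ and $\partial_R=-\partial_h-t^2\partial_t$, this becomes
$$
\nu^2U=\Big[2\partial_h\partial_t+\partial_t\,t^2\partial_t+\frac14+\frac{(\mu-\ell)^2-\frac14}{(1+th)^2}\Big]U. \tag{A.7}
$$

Give $\mu$ weight one, $\partial_h$ weight two, and $\partial_t$ and smooth coefficients weight zero. The operator in brackets has weight at most two.

Let $q(\mu,\nu)$ be a fixed polynomial of degree at most $2n$ that is even in $\nu$. For $h\ne0$, define
$$
W_q(h)=\sum_{\mu,\nu}q(\mu,\nu)\int_{\mathbb R}E_{\mu\nu}(h+\mathrm iu)\,du.
$$
For $h>0$, eliminate the powers of $\nu^2$ by (A.7), and commute all $h$-derivatives to the left. Neither operation increases the weight. Setting $t=0$ and using (A.6), we obtain
$$
W_q=\sum_{i=0}^n\partial_h^ig_i,\qquad|g_i(h)|\le C\epsilon h^{i-n}\qquad(0<h\le R_0).
$$
Fix a nonzero, nonnegative $\psi\in C_c^\infty(\frac12,1)$, and put $\widetilde W_q(h)=\int W_q(sh)\psi(s)\,ds$. Integration by parts gives
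$$
|\widetilde W_q(h)|\le C\epsilon h^{-n}\qquad(0<h\le R_0). \tag{A.8}
$$
If $q'=(-1)^{\mu+\nu}q$ on the rectangle, then (A.4) with $\gamma=\pi$ also gives
$$
\widetilde W_q(-h)=(-1)^\ell\,\widetilde W_{q'}(h). \tag{A.9}
$$

**Step 6: The singular part.** Write $\chi(|z|^2)=\int\mathbf 1_{\{|z|^2\le s\}}(-\chi'(s))\,ds$. For these $s$, the endpoint $u_s=\sqrt{s-h^2}$ is holomorphic near the complex disc $|h|\le h_1:=R_0/4$. By (A.3), the coefficients of $\overline T$ extend to entire functions of the two coordinates $(h,u)$, bounded by $e^{Cp}$ on fixed compact sets. Their integrals from $-u_s$ to $u_s$ are thus holomorphic in $h$, with a bound of the same form.

For the exact kernels, we compute
$$
\int_{-u_s}^{u_s}G(h+\mathrm iu)\,du=-\frac{|h|}2+\frac h\pi\arcsin\frac h{\sqrt s}+\frac{u_s(2-\log s)}{2\pi},
$$
$$
\int_{-u_s}^{u_s}\frac{h\pm\mathrm iu}{2\pi(h^2+u^2)}\,du=\frac{\operatorname{sgn}h}2-\frac1\pi\arcsin\frac h{\sqrt s}.
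$$
The double layer is $\operatorname{Re}(ze^{-\mathrm i\beta})/(2\pi|z|^2)$, and its adjoint has $\alpha$ in place of $\beta$. Consequently,
$$
\widetilde W_q(h)=c_q\,h^{1-j}\mathbf 1_{\{h<0\}}+\Psi_q(h), \tag{A.10}
$$
where $\Psi_q$ is holomorphic near $|h|\le h_1$ and bounded there by $e^{Cp}$. Up to a fixed nonzero factor, $c_q$ equals:

- $q(0,0)$ for the single layer and the modified double layer;
- $q(0,1)+q(0,-1)$ for the double layer;
- $q(1,0)+q(-1,0)$ for its adjoint.

**Step 7: Choice of the polynomial.** Write $\langle P\rangle(\mu,\nu)=P(\mu,\nu)+P(\mu,-\nu)$ and $w=\mu+\nu$. Define
$$
q_{\rm e}=\Big\langle\prod_{l=1}^k\big(w^2-(2l-1)^2\big)\Big\rangle,\qquad q_{\rm o}=\Big\langle\lambda\,w\prod_{l=1}^{k-1}(w^2-4l^2)\Big\rangle,
$$
where $\lambda=w$ for odd $m$, and $\lambda=a\nu-b\mu$ for even $m$. We use $q_{\rm o}$ only when $k\ge1$. Both polynomials are even in $\nu$ and have degree at most $2k$.

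On the rectangle, $q_{\rm e}$ vanishes whenever $\mu+\nu$ is odd, and $q_{\rm e}(0,0)\ne0$. Likewise, $q_{\rm o}$ vanishes whenever $\mu+\nu$ is even. Indeed, the factors other than $\lambda$ cover all even $w$ with $|w|\le2k-2$. The value $|w|=2k$ occurs only for even $m$, at the corners $\pm(a,b)$, where $\lambda=0$. If $a,b\ge1$, then
$$
q_{\rm o}(0,1)=q_{\rm o}(0,-1)\ne0,\qquad q_{\rm o}(1,0)=q_{\rm o}(-1,0)\ne0.
$$

For even $m$, take $q=q'=q_{\rm e}$ for the single and modified double layers. Take $q=q_{\rm o}$ and $q'=-q_{\rm o}$ for the other two kernels.

For odd $m$, take $q=q_{\rm e}-q_{\rm o}$ and $q'=q_{\rm e}+q_{\rm o}$. In this case the leading terms of $q$ cancel, so $\deg q\le2k-2$.

In all cases $c_q\ne0$, and $q'=(-1)^{\mu+\nu}q$ on the rectangle. By (A.8) and (A.9), the function $V=h^k\widetilde W_q/c_q$ satisfies $|V|\le C\epsilon$ for $0<|h|\le h_1$. For odd $m$, it also satisfies $|V(h)|\le C\epsilon h$ for $h>0$. By (A.10), Lemma A.1 applies with $s=k+1-j$ and yields $\epsilon\ge c\,\epsilon_p$. ∎

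### Proof of (P2)

Put $k_0=k$, $k_1=\lfloor m/2\rfloor+1$ and $L=2k_1+d+6$.

**Step 1: An angular splitting by majority.** Let $v_i=-n_x$ for $1\le i\le a$, and $v_i=n_y$ for $a<i\le m$. For $\varepsilon\in\{\pm1\}^m$, define
$$
\pi_\varepsilon(\omega)=\prod_{i=1}^m\frac{1+\varepsilon_i\,\omega\cdot v_i}2.
$$
These are the probabilities of independent signs with means $\omega\cdot v_i$. Hence $A=\sum_\varepsilon c_\varepsilon\pi_\varepsilon$, where, in the order of the table,
$$
c_\varepsilon=1,\qquad I-\omega\omega^T,\qquad-\mathrm i\omega,\qquad-\mathrm i\varepsilon_m,\qquad-\mathrm i\varepsilon_1.
$$
Split this sum as $A=A_++A_-+A_0$, according to whether $\sum_i\varepsilon_i$ is positive, negative or zero. Each part has degrees at most $(a,b)$ in the normals, and $A_0=0$ for odd $m$. Replacing $(\omega,\varepsilon)$ by $(-\omega,-\varepsilon)$ shows that $A_++A_-$ and $A_0$ both have parity $(-1)^j$ in $\omega$.

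**Step 2: Two radial filters.** Fix $\theta\in C_c^\infty(-1,0)$ with $\theta\ge0$ and $\int\theta=1$. Set
$$
N=\lceil L\log p\rceil,\qquad\theta_N=\theta*\big(N\mathbf 1_{[-1/N,0]}\big)^{*N},\qquad\eta_1=(1-\widehat\theta_N)^L.
$$
The functions $\theta_N$ are supported in $[-2,0]$, and each of their derivatives is bounded uniformly in $N$. Thus $1-\eta_1$ is uniformly Schwartz. Moreover, $\eta_1$ vanishes to order $L$ at zero and is the Fourier transform of a distribution supported in $[-2L,0]$. Since $|\widehat\theta_N(\tau)|\le|\widehat\theta(\tau)|(2N/|\tau|)^N$, we have
$$
|1-\eta_1(\tau)|\le Cp^{-L}|\widehat\theta(\tau)|\qquad(|\tau|\ge6N). \tag{A.11}
$$

Let $\eta_0$ be smooth and even, zero near the origin, and equal to $1$ for $|\tau|\ge1$. Define
$$
\sigma_1=|\xi|^{j-2}\big[\eta_1(|\xi|)A_++\eta_1(-|\xi|)A_-\big],\qquad\sigma_0=|\xi|^{j-2}\eta_0(|\xi|)A_0.
$$
For $\iota\in\{0,1\}$, let $E_\iota$ be the inverse Fourier transform of $\sigma_\iota$, and put $E_\iota^\delta(z)=\delta^{2-d-j}E_\iota(z/\delta)$.

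The symbols satisfy $|\partial^\gamma\sigma_\iota|\le C_\gamma|\xi|^{j-2-|\gamma|}\min(1,|\xi|)^L$. For every $J$, the dyadic piece $|\xi|\sim2^n$ therefore contributes at most
$$
C_J\,2^{n(d+j-2+|\gamma|)}\min(1,2^{nL})(1+2^n|z|)^{-J}
$$
to $|\partial^\gamma E_\iota(z)|$. Summing over $n\in\mathbb Z$, and giving up a factor $|z|^{-1/2}$ to absorb a possible logarithm, we get
$$
|\partial_z^\gamma E_\iota(z)|\le C_\gamma|z|^{3/2-d-j-|\gamma|}(1+|z|)^{1-L}. \tag{A.12}
$$
The same bound holds after differentiation in the normals.

**Step 3: The Fourier kernel.** Set $\delta_1=6N/p$, $\delta_0=1/p$ and
$$
\widetilde T=\kappa-E_1^{\delta_1}-E_0^{\delta_0}.
$$
By (A.11), the Fourier transform of $\widetilde T$ has $L^1$ norm $O(p^{d-L})$ on $|\xi|\ge p$. Remove this part and call the result $T'$. Its transform is supported in $|\xi|\le p$, and is the sum of a fixed compactly supported distribution and a uniformly bounded function.

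Choose $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ near $B-B$. Since $\widehat\zeta$ is Schwartz, the Fourier coefficients of $\zeta T'$ with $\|\mathbf k\|_\infty>p$ are $O(p^d|\mathbf k|^{-J})$ for every $J$. Let $T$ be the partial sum over $\|\mathbf k\|_\infty\le p$. It has type $(p,a,b)$, and
$$
\kappa-T=E_1^{\delta_1}+E_0^{\delta_0}+O(p^{d-L})\qquad\text{near }B-B. \tag{A.13}
$$

By (A2), the number of bodies and their total surface area are bounded. The last term in (A.13) is therefore negligible. By (A.12), source points at distance at least $\varrho/2$ from the target contribute $O(\delta_\iota^{L-1/2})$, which is also negligible.

**Step 4: Other bodies.** Suppose that $x$ lies on one body at distance $h<\varrho/2$ from another. Use graph coordinates at a nearest point of the latter, so that $x=he_d$. Put $v=-n_x$. The interior balls centered at $-\varrho e_d$ and $he_d+\varrho v$ are disjoint, so
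$$
4\varrho^2\le|(h+\varrho)e_d+\varrho v|^2=(h+2\varrho)^2-\varrho(h+\varrho)|v-e_d|^2.
$$
It follows that $|v-e_d|^2\le4h/\varrho$.

Insert a cutoff equal to $1$ within distance $\varrho$ of the origin and supported within distance $2\varrho$. Apply Lemma A.2, with $F$ equal to the product of this cutoff, the density and the area element. Since $|v-e_d|^2\le C\delta_\iota H$, each term in its expansion satisfies $\delta_\iota^l|I_l(H)|\le C\delta_\iota^{k_\iota}$. Thus $E_\iota^{\delta_\iota}$ contributes $O(\delta_\iota^{k_\iota+1-j})$.

For odd $m$, we have $E_0=0$ and $k_1=k$. For even $m$, we have $k_1=k+1$, so the bound for $E_0$ dominates. In both cases the total is $O(\epsilon_p)$.

**Step 5: The target's own body.** Use graph coordinates at $x$, with $e_d=n_x$. Evaluate the integrals at $x+he_d$, keeping the parameter $n_x$ fixed, and let $h\downarrow0$.

By the classical jump relations, the exact potential converges to its value in (1.1) plus a jump term. In the order of the table, the jump terms are
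$$
0,\qquad0,\qquad\tfrac12n_xf(x),\qquad\tfrac12f(x),\qquad-\tfrac12f(x).
$$
Define $\Lambda$ as the sum, over $\iota$ and $l<k_1$, of the terms $\delta_\iota^{1-j+l}I_l(0+)$ from Lemma A.2, minus the jump term. This is a differential operator of the asserted form. The remaining error is $O(\delta_1^{k_1+1-j})=O(\epsilon_p)$.

If $b=0$, the kernels do not involve $n_y$, and we may instead take $e_d=-n_x=v$. The bound in Lemma A.2 then makes the whole residual $O(\epsilon_p)$. Only the jump from the interior remains to be corrected, which gives the stated choices of $\Lambda$. Taking real parts of $T$ and $\Lambda$ completes the proof. ∎

### Auxiliary lemmas

The first assertion below is a form of Bernstein's classical bound. The second produces the logarithm in (2.2).

**Lemma A.1.** *Fix an integer $s\ge0$ and constants $h_1,C_0>0$. Let $\Psi$ be holomorphic near $|\zeta|\le h_1$ and bounded there by $e^{C_0p}$. Suppose that $V(h)=h^s\mathbf 1_{\{h<0\}}+\Psi(h)$ satisfies $|V(h)|\le\eta$ for real $0<|h|\le h_1$. Then $\eta\ge cp^{-s}$ for large $p$. If also $|V(h)|\le\eta h$ for $0<h\le h_1$, then $\eta\ge c(\log p/p)^s$.*

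*Proof.* We use the two-constants theorem [19, §4.3]: the logarithm of the modulus of a bounded holomorphic function is at most the average of its boundary bounds with respect to harmonic measure.

Let $0<t\le h_1/2$, and suppose that $\eta\le\frac12(t/2)^s$. On the upper half-disc, $\Psi(\zeta)/(\zeta+\mathrm it)^s$ is bounded by $2$ on the diameter and by $e^{Cp}$ on the arc. The harmonic measure of the arc at $\zeta$ is $O(|\zeta|)$. Treating the lower half-disc in the same way gives
$$
|\Psi(\zeta)|\le Ct^se^{Cpt}\qquad(|\zeta|\le t).
$$

On the other hand, $|\Psi(-t/2)|\ge\frac12(t/2)^s$. Apply the theorem again in the disc $|\zeta|<t$ slit along $[0,t]$. The harmonic measure of the slit at $-t/2$ is an absolute positive constant. Hence, for some $C_1>0$,
$$
\max_{[0,t]}|\Psi|\ge c\,t^se^{-C_1pt}.
$$

For $t=1/p$, this gives $\eta\ge ct^s$. Under the additional hypothesis, take $t=\log p/(2C_1p)$. We obtain $\eta t\ge ct^sp^{-1/2}$, and again $\eta\ge ct^s$ for large $p$. If the initial supposition on $\eta$ fails, the same conclusions are immediate. ∎

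**Lemma A.2 (Expansion near a sheet).** *Use the notation of the proof of (P2), in any orthonormal coordinates. Let $g\in C^{r+1}(\mathbb R^{d-1})$ and $F\in C^r(\mathbb R^{d-1})$ have bounded norms, with $g(0)=0$ and $\nabla g(0)=0$. Put $n(P)=(-P,1)/\sqrt{1+|P|^2}$. Uniformly over unit vectors $v$, $h>0$ and $0<\delta\le1$, with $H=h/\delta$,*
$$
\int E_\iota^\delta\big((-u,h-g(u));-v,n(\nabla g(u))\big)F(u)\,du=\delta^{1-j}\Big(\sum_{l=0}^{k_1-1}\delta^lI_l(H)+O(\delta^{k_1})\Big).
$$
*Each $I_l(H)$ is linear in the $l$-jet of $F$ at zero, and depends on $g$ only through its $(l+1)$-jet there. It has a limit as $H\downarrow0$, and*
$$
|I_l(H)|\le C\,|v-e_d|^{2(k_\iota-l)}(1+H)^{-k_\iota}. \tag{A.14}
$$

*Proof.* Regard $E_\iota$ as a function of $z$ and the slope $P$. After the substitution $u=\delta U$, the integral equals $\delta^{1-j}\int\Theta(\delta,U)\,dU$, where
$$
\Theta(s,U)=E_\iota\big((-U,H-g(sU)/s);\nabla g(sU)\big)F(sU).
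$$
Since $g(sU)/s=\int_0^1U\cdot\nabla g(tsU)\,dt$, its $n$th derivative in $s$ is $O(|U|^{n+1})$ for $n\le r$. For $l\le k_1$, the derivative $\partial_s^l\Theta$ is therefore a sum of terms
$$
(\partial_{z_d}^i\partial_P^\beta E_\iota)\cdot O(|U|^{l+i}),\qquad i+|\beta|\le l.
$$
At $s=0$, the last factor is a homogeneous polynomial of degree $l+i$, whose coefficients depend on the stated jets.

By (A.12), each term is at most $C|U|^{l+3/2-d-j}(1+|U|)^{1-L}$. This is integrable on $\mathbb R^{d-1}$ for $1\le l\le k_1$. The term $\Theta(0,U)$ is integrable because $H>0$. Taylor's formula now gives the expansion, and dominated convergence gives the limits $I_l(0+)$ for $l\ge1$.

It remains to estimate the moments
$$
\int U^\gamma\,(\partial_{z_d}^i\partial_P^\beta E_\iota)\big((-U,H);0\big)\,dU,\qquad|\gamma|=l+i,\quad|\beta|+|\gamma|\le2l.
$$
Write $\xi=(\xi',\tau)$. Up to a constant, each moment is the inverse Fourier transform in $\tau$ of
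$$
\tau^i\,\partial_{\xi'}^\gamma\partial_P^\beta\sigma_\iota\big|_{\xi'=0,\ P=0}. \tag{A.15}
$$

Put $\lambda=\tau\sqrt{1+|\xi'/\tau|^2}$ and $\omega_*=\xi/\lambda$. The unit vector $\omega_*$ is a smooth function of $\xi'/\tau$ and equals $e_d$ at $\xi'=0$. Let $\widetilde\eta(\tau)=\eta_1(-\tau)-\eta_1(\tau)$. The parities from Step 1 give
$$
\sigma_1=\eta_1(\lambda)\lambda^{j-2}(A_++A_-)(\omega_*)+\widetilde\eta(\lambda)|\lambda|^{j-2}A_\mp(\pm\omega_*)\qquad(\pm\tau>0),
$$
$$
\sigma_0=\eta_0(\lambda)\lambda^{j-2}A_0(\omega_*).
$$
On each half-line, each of these three terms contributes to (A.15) a linear combination of the functions
$$
\tau^{j-2-l}\,\tau^n\eta^{(n)}(\tau),\qquad0\le n\le|\gamma|, \tag{A.16}
$$
with $\eta=\eta_1$, $\widetilde\eta$ and $\eta_0$, respectively. For the first and third terms, the coefficients are the same on both half-lines.

For $\eta=\eta_1$, the functions (A.16) are Fourier transforms of distributions supported in $[-2L,0]$. Indeed, the zero of order $L$ permits the divisions by $\tau$, and each division corresponds to a compactly supported antiderivative. The first term thus contributes nothing when $H>0$.

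Every summand of $A_\mp(\pm\omega_*)$ contains at least $k_1$ factors
$$
\frac{1-\omega_*\cdot v_i}2=\frac{|\omega_*-v_i|^2}4,
$$
and every summand of $A_0(\omega_*)$ contains $k_0$ such factors. At $\xi'=0$ and $P=0$, the vector $\omega_*-v_i$ is either $0$ or $e_d-v$. At most $2l$ derivatives are taken, so the coefficients of (A.16) in the second and third terms are $O(|v-e_d|^{2(k_\iota-l)})$.

The function $\widetilde\eta$ is uniformly Schwartz and vanishes to order $L$ at zero. The corresponding functions (A.16), cut off to either half-line, therefore have uniformly integrable derivatives of orders $0,\dots,k_1$. Their inverse transforms are continuous and $O((1+H)^{-k_1})$.

The same holds on the whole line for $\eta_0$, except for the function $\eta_0(\tau)/\tau$. Its inverse transform is a multiple of $\operatorname{sgn}H$ plus a smooth function. It decays rapidly, because all derivatives of $\eta_0(\tau)/\tau$ of positive order are integrable. This proves (A.14) and the existence of $I_0(0+)$. ∎

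## Appendix B. Proof of Proposition 2.4

Fix a smooth convex source body with a flat face in $\{y_d=0\}$, whose outward normal there is $e_d$. Let the density be a fixed smooth bump $\phi(y')$ on this face, equal to a nonzero constant near the origin. Take $x=he_d$ with $|h|$ small.

For $h>0$, add a small ball of fixed radius whose lowest point is $x$. For $h<0$, remove such a ball whose highest point is $x$. In both cases $n_x=-e_d$, and we give the sphere density zero. The argument for (A.1) therefore bounds
$$
\int(\kappa-T)\big((-y',h);-e_d,e_d\big)\phi(y')\,dy'
$$
by $C\epsilon$ for both signs of $h$, where $\epsilon$ is the error of the layer. We may assume $\epsilon\le1$.

The function $u(h)=\int G(-y',h)\phi(y')\,dy'$ satisfies
$$
\Big(u+\frac{\phi(0)}2|h|\Big)''=-\int G(-y',h)\Delta\phi(y')\,dy'.
$$
The right side is analytic near zero. Thus $u$ equals $-\phi(0)|h|/2$ plus an analytic function. The double layer, its adjoint and the last component of the modified double layer all give $-u'$. For the Stokeslet, take the trace.

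The contribution of $T$ is a trigonometric polynomial of degree $p$ in $h$, bounded on a fixed interval. By Remez's inequality, it is at most $e^{Cp}$ on a fixed complex disc. Lemma A.1 with $s=1-j$ gives $\epsilon\ge c\,p^{j-1}$. ∎
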